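# A Short Average-Case Analysis of Learning Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reischuk and Zeugmann showed that the *Wholist algorithm* identifies a monomial from logarithmically many binomially distributed positive examples on average. We prove this by inspecting the run at a single moment: after logarithmically many examples at most one wrong literal is expected to remain, and it is enough to wait for the remaining literals one after another. A symmetry argument gives a lower bound with the same leading term. Bounds for *stochastic finite learning* and for learning from *informant* follow directly.

The additive constant 3 in the 1998 statement of the theorem is valid for the uniform distribution, but fails for every other binomial distribution. We prove the corrected statement and show that the correction is necessary.

## 1. Introduction

The worst case says little about how many examples a learner needs, since an adversary may repeat useless data for as long as it likes. Random data are more informative. A basic test case is the elimination procedure for monomials, due to Valiant [10] and known as the Wholist algorithm (cf. Haussler [4]). Pazzani and Sarrett [7] studied its expected accuracy, and Reischuk and Zeugmann [8] determined the order of the expected number $E[\mathrm{CONV}]$ of examples until exact identification.

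Suppose the target leaves $k\ge1$ bits free, and a positive example sets each of them to 1 independently with probability $p\in(0,1)$. Throughout, let

$$q:=1-p,\qquad \psi:=\min\Big\{\frac1p,\frac1q\Big\},\qquad \tau:=\max\Big\{\frac pq,\frac qp\Big\}.$$

The main result of [8] is its Theorem 7. In correct form it reads

$$E[\mathrm{CONV}]\ \le\ \lceil\log_\psi k\rceil+\tau+2. \tag{1}$$

The manuscript [8] has $3$ in place of $\tau+2$. For $p=1/2$ the two statements coincide. For every other $p$ the version with $3$ is false at $k=1$, and for $p\le1/9$ it is false at every $k$ (Theorem 4 below). I claim no credit for the corrected statement. I recall it from the authors' later accounts [9, 11], although I have not been able to check it against those texts.

The proof in [8] conditions on the number of ones in the first example, bounds the probability of failure at every later stage, and evaluates the resulting double sums with two binomial identities. The shortest earlier argument I know is the one used for the uniform distribution in [8, Theorem 6], and for multiplicative drift by Doerr and Goldberg [1, Theorem 5]. It can be adapted to give (1). It bounds the failure probability at every stage by a union bound or Markov's inequality, writes the expectation as the sum of these probabilities, splits the sum, and evaluates its tail.

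The proof given here reaches the same bound without estimating any failure probability. It uses only linearity of expectation and the mean waiting time for a success in coin tossing. The underlying device, bounding a maximum by a threshold plus the sum of the excesses over it, is classical (cf. Lai and Robbins [6]). The point of this note is that it leaves nothing to compute in the analysis of the Wholist algorithm.

For tightness, [8] uses inclusion and exclusion and states the lower bound $pq\lceil\log_\psi k\rceil$. We add one fictitious bit and obtain $\log_\psi(k+1)$ by symmetry.

Sections 2 and 3 describe the model and the algorithm. Section 4 proves (1) and the lower bounds. Sections 5 and 6 derive the consequences. None of the proofs relies on a result from the cited papers.

## 2. Preliminaries

A **monomial** $m$ is a conjunction of literals from $\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$, and we identify it with its set of literals. A vector $b\in\{0,1\}^n$ is a **positive example** if it satisfies $m$, and a **negative example** otherwise. We assume that the target $m$ is satisfiable, since otherwise the initial hypothesis below is already correct. Bit $j$ is **irrelevant** if $m$ contains neither $x_j$ nor $\bar x_j$, and $k$ denotes the number of irrelevant bits.

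We consider learning in the limit in the sense of Gold [3]. The learner reads independent random examples $b_1,b_2,\dots$ and outputs a hypothesis $h_t$ after $b_t$. In a **binomially distributed positive presentation** with parameter $p$, the relevant bits of each example are dictated by $m$, and the irrelevant ones equal 1 independently with probability $p$. In a **binomially distributed informant**, all $n$ bits are drawn in this way and each example comes with its label.

With $s:=\min\{p,q\}$ we have

$$1-s=\frac1\psi,\qquad \frac1s=\tau+1,\qquad \psi-1=\frac1\tau .$$

Recall that in independent trials with success probability $a>0$, the first success takes $1/a$ trials on average.

## 3. The Wholist Algorithm

***Algorithm $\mathcal P$:*** Start with $h_0:=x_1\bar x_1\cdots x_n\bar x_n$. If $h_{t-1}$ classifies $b_t$ correctly, put $h_t:=h_{t-1}$. Otherwise obtain $h_t$ by deleting from $h_{t-1}$ all literals that are false on $b_t$.

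The following description of the hypotheses is standard (cf. [10]).

LEMMA 1. *The hypothesis $h_t$ consists of the literals that are true on all positive examples among $b_1,\dots,b_t$. In particular, $m\subseteq h_t$.*

*Proof.* This is clear for $t=0$. Assume it for $t-1$. As $m\subseteq h_{t-1}$, a negative $b_t$ is classified correctly and changes nothing. A positive $b_t$ either satisfies every literal of $h_{t-1}$, or causes the deletion of exactly those it does not satisfy. ∎

Call the literals in $h_t\setminus m$ **wrong**, and let $W_t$ be their number. The stage of convergence **CONV** is the first $t$ with $W_t=0$.

After the first positive example the hypothesis has one literal per variable. So exactly $k$ wrong literals are left, one for each irrelevant bit. If $k=0$, learning is complete. Otherwise, each further positive example falsifies any given one of them with probability $p$ or $q$, hence with probability at least $s$.

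## 4. Average-Case Analysis for Positive Presentations

In this section $k\ge1$, and the input is a binomially distributed positive presentation with parameter $p$.

### 4.1. *The Upper Bound*

THEOREM 1. $\ E[\mathrm{CONV}]\le\lceil\log_\psi k\rceil+\tau+2$.

*Proof.* Let $\lambda:=\lceil\log_\psi k\rceil$, and interrupt the run after $\lambda+1$ examples. Whatever $b_1$ is, each of the $k$ wrong literals of $h_1$ survives the next $\lambda$ examples with probability at most $\psi^{-\lambda}\le1/k$. Hence $E[W_{\lambda+1}]\le1$.

Now resume the run. Given the examples read so far, each remaining wrong literal is deleted after at most $1/s=\tau+1$ further examples on average. The time until all of them are gone is at most the sum of these waiting times. Therefore

$$E[\mathrm{CONV}]\ \le\ \lambda+1+(\tau+1)\,E[W_{\lambda+1}]\ \le\ \lambda+\tau+2 .$$

∎

Processing one example takes time $O(n)$, so we also recover Corollary 8 of [8].

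COROLLARY 2. *For fixed $p$, the expected total time that $\mathcal P$ spends until convergence is $O(n\log(k+2))$.*

### 4.2. *Tightness*

Number the irrelevant bits $1,\dots,k$, and let $T_j$ be the first stage at which bit $j$ has shown both values. The $T_j$ are independent and identically distributed, and Lemma 1 gives $\mathrm{CONV}=\max\{T_1,\dots,T_k\}$. The next proof applies the familiar leave-one-out symmetry (cf., e.g., [5]) to the bits instead of the examples.

THEOREM 3. $\ E[\mathrm{CONV}]\ge\log_\psi(k+1)$.

*Proof.* Add a fictitious irrelevant bit, independent of the others, and let $T_0$ be its time. At most one of $T_0,\dots,T_k$ is strictly larger than all the rest. By symmetry, $\Pr[T_0>\mathrm{CONV}]\le1/(k+1)$. On the other hand, $\Pr[T_0>t]=p^t+q^t\ge\psi^{-t}$ for all integers $t\ge1$. Independence and Jensen's inequality yield

$$\frac1{k+1}\ \ge\ E\big[\psi^{-\mathrm{CONV}}\big]\ \ge\ \psi^{-E[\mathrm{CONV}]} .$$

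Taking logarithms gives the claim. ∎

The two bounds differ by less than $\tau+3$, whatever $k$ is. It remains to show that the dependence on $\tau$ in Theorem 1 cannot be avoided. Part (b) below uses the known comparison of geometric with exponential maxima (cf. Eisenberg [2]).

THEOREM 4.

(a) *If $k=1$, then $E[\mathrm{CONV}]=1+\tau+1/\tau$. This exceeds $3$ whenever $p\ne1/2$.*

(b) *For all $k\ge1$ we have $E[\mathrm{CONV}]\ge\log_\psi k+\tau/2$. This exceeds $\lceil\log_\psi k\rceil+3$ whenever $\min\{p,q\}\le1/9$.*

*Proof.* (a) With probability $p$ the irrelevant bit of $b_1$ is 1, and the mean waiting time for a 0 is $1/q$. With probability $q$ it is 0, and the mean waiting time for a 1 is $1/p$. So $E[\mathrm{CONV}]=1+p/q+q/p$.

(b) Let $x\ge0$ be real. If bit $j$ takes a fixed most likely value in each of the first $\lfloor x\rfloor$ examples, then $T_j>x$. Thus $\Pr[T_j>x]\ge\psi^{-x}$. Substituting $u=1-\psi^{-x}$, we get

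$$E[\mathrm{CONV}]\ \ge\ \int_0^\infty\big(1-(1-\psi^{-x})^k\big)\,dx\ =\ \frac1{\ln\psi}\int_0^1\frac{1-u^k}{1-u}\,du\ =\ \frac1{\ln\psi}\sum_{i=1}^k\frac1i .$$

The sum is at least $\ln k+1/2$, by the trapezoid rule for the convex function $1/x$. Moreover, $\ln\psi\le\psi-1=1/\tau$. This proves the inequality. Finally, $\min\{p,q\}\le1/9$ means $\tau/2\ge4$. ∎

For instance, take $n=2$, $m=x_1$ and $p=1/3$. The expectation is $7/2$, whereas Theorem 7 of [8] asserts that it is at most $3$. The slip in that proof is an interchange of $p$ and $q$: a wrong positive literal survives $\mu$ examples with probability $p^\mu$, not $q^\mu$.

## 5. Stochastic Finite Learning

A stochastic finite learner has to stop and output one hypothesis, which must be exactly correct with probability at least $1-\delta$, where $\delta\in(0,1)$ is given. As in [8], it knows bounds $0<p_{low}\le p\le p_{up}<1$. Put

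$$\psi_0:=\min\Big\{\frac1{1-p_{low}},\frac1{p_{up}}\Big\},$$

so that $1<\psi_0\le\psi$. Counting wrong literals once more gives Corollary 13 of [8], the sharper form of Theorem 10 there.

THEOREM 5. *After $t:=\lceil\log_{\psi_0}(n/\delta)\rceil+1$ positive examples, $h_t=m$ with probability at least $1-\delta$.*

*Proof.* $\Pr[h_t\ne m]\le E[W_t]\le k\,\psi^{-(t-1)}\le\delta$. ∎

## 6. Average-Case Analysis for Informants

Now let the input be a binomially distributed informant. If $m$ has $\pi$ positive and $\nu$ negative literals, an example is positive with probability $\alpha:=p^\pi q^\nu$. For $\varepsilon\in(0,1)$, a hypothesis is an **$\varepsilon$-approximation** if it misclassifies a random example with probability at most $\varepsilon$. Let $\mathrm{CONV}_\varepsilon$ be the first stage from which on all hypotheses are $\varepsilon$-approximations.

The next theorem covers Theorems 14–18 of [8], with the additive constant corrected as before.

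THEOREM 6.

(a) *If $k\ge1$, then $E[\mathrm{CONV}]\le\frac1\alpha\big(\lceil\log_\psi k\rceil+\tau+2\big)$.*

(b) *If $k\ge1$, then $E[\mathrm{CONV}_\varepsilon]\le\frac1\varepsilon\big(\lceil\log_\psi k\rceil+\tau+2\big)$.*

(c) *If $t\ge\frac2\varepsilon\log_{\psi_0}(2n/\delta)$, then $h_t$ is an $\varepsilon$-approximation with probability at least $1-\delta$.*

*Proof.* The positive examples form a binomially distributed positive presentation, and the negative ones have no effect. So Theorem 1 bounds the mean of the number $N$ of positive examples read until convergence. We now argue as for Wald's identity. The event $\mathrm{CONV}\ge t$ depends only on $b_1,\dots,b_{t-1}$, whence

$$E[N]\ =\ \sum_{t\ge1}\Pr[\mathrm{CONV}\ge t\text{ and }b_t\text{ is positive}]\ =\ \alpha\,E[\mathrm{CONV}] .$$

This proves (a).

By Lemma 1, only positive examples can be misclassified. If $\alpha\le\varepsilon$, every hypothesis is therefore an $\varepsilon$-approximation, and (b) and (c) are trivial. So let $\alpha>\varepsilon$. Then (b) follows from (a), since $\mathrm{CONV}_\varepsilon\le\mathrm{CONV}$.

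For (c), fix one of the at most $2n$ wrong literals of $h_0$. An example is positive and falsifies this literal with probability at least $\alpha s>\varepsilon s$. Since $\ln\psi\le\psi-1=s/(1-s)\le2s$, we obtain

$$\Pr[h_t\ne m]\ \le\ E[W_t]\ \le\ 2n\,e^{-\varepsilon st}\ \le\ 2n\,\psi^{-\varepsilon t/2}\ \le\ \delta .$$

∎

## 7. Conclusions

Each term of the bound (1) has a direct meaning. One example reduces the number of wrong literals to $k$. Another $\lceil\log_\psi k\rceil$ reduce its expectation to at most 1, and at most $\tau+1$ more are expected for removing what is left. Theorem 4 shows that the leading term is exact and that the coefficient of $\tau$ cannot be lowered below $1/2$ for any $k$.

The proof of Theorem 1 never uses independence between the bits of one example. Hence (1) holds for independent positive examples from any distribution under which each irrelevant bit takes each value with probability at least $s>0$, with $\psi=1/(1-s)$ and $\tau=1/s-1$.

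The proof also covers monotone monomials. There the learner starts from $x_1\cdots x_n$, which already has just $k$ wrong literals, and each positive example deletes each of them with probability $q$. The same two steps give $E[\mathrm{CONV}]\le\lceil\log_{1/p}k\rceil+1/q$.
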